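# Radius-Free Post-hoc Classifiers under Prior Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling the predictions of a classifier can make it robust to every class prior in a divergence ball, but the radius of the ball must be fixed in advance. We determine the cost of leaving it unspecified. With $m$ classes and log loss, the smallest excess robust risk that one scaling can guarantee at all radii is, up to an additive constant, $\log\log m$ for $\chi^2$ balls, $\frac12\log\log m$ for KL balls, and $\log\log\log m$ for reverse-KL balls. These three rates exhaust the Cressie–Read family. Any fixed tolerance requires, respectively, $\Theta(\log m)$, $\Theta(\sqrt{\log m})$ and $\Theta(\log\log m)$ scalings. Tuning the training radius cannot match this: for KL balls, every choice may lose $\Omega(\log m)$. We also give a parameter-free objective that serves all divergences at once. For accuracy under KL balls the answer is exact. The minimax regret of $n$ classifiers is $r_n$, where $r_1=1/e$ and $r_{n+1}=r_ne^{-r_n}$.

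## 1 Introduction

The class frequencies met by a deployed model are rarely those of its training set. Distributionally robust optimization (DRO) guards against this by minimizing the largest risk over a set of priors (Ben-Tal et al., 2013; Sagawa et al., 2020). Wei et al. (2023) take this set to be a ball of radius $\delta$ around a target prior. They show that the optimal scorer is a class-wise rescaling of the posterior, and their method, DROPS, learns one scaling for each $\delta$.

Their evaluation asks for more than their objective does. A scaling trained at one radius is judged by its whole curve of $\delta$-worst accuracies, under both KL and reverse KL, and their ablation suggests that the training radius matters little. This raises a question: how close can one curve, or a few, come to the envelope of all the optimal curves?

We answer it with matching upper and lower bounds. For log loss, the answer depends sharply on the divergence, and KL sits alone between two regimes (Theorem 1). The scaling that serves all radii may be far from the DRO solution for any one radius (Proposition 1). A scaling that serves all radii and all divergences is obtained by weighting the $k$-th worst class roughly in proportion to $1/k$ (Theorem 3). For accuracy, we find the exact minimax regret for every number of classifiers (Theorem 4).

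General results on simultaneous optimization (Goel & Meyerson, 2006; Kim et al., 2025), translated to this problem, give excess risk $\log\log m+O(1)$ for one scorer and $O(\log m)$ scorers at a fixed tolerance. We show that these bounds are tight for $\chi^2$. We reduce the number of scorers quadratically for KL and exponentially for reverse KL, and prove that no further reduction is possible.

## 2 Background

**Class-Level Prior Shifts.** Let $(X,Y)\in\mathcal X\times[m]$, with class priors $\pi_y>0$ and posterior $\eta_y(x)$. A scorer $f:\mathcal X\to\Delta_m$ has per-class log losses $\ell_i(f)=\mathbb E[-\log f_i(X)\mid Y=i]$. For a positive $g\in\Delta_m$, the *scaling*

$$f^g_y(x)\propto \frac{g_y}{\pi_y}\,\eta_y(x)$$

is the posterior under the prior $g$, so it minimizes $\langle g,\ell(f)\rangle$. A randomized classifier $h:\mathcal X\to\Delta_m$ has per-class accuracies $a_i(h)=\mathbb E[h_i(X)\mid Y=i]$. We write $u$ for the uniform prior and $\mathbb E_u$ for the average of the coordinates of a vector. Scalar functions act on vectors coordinatewise.

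**Divergence Balls.** For $\alpha\in\mathbb R$, define $\phi_\alpha$ by $\phi_\alpha''(x)=x^{\alpha-2}$ and $\phi_\alpha(1)=\phi'_\alpha(1)=0$. The Cressie–Read divergence is $D_\alpha(q,u)=\mathbb E_u\phi_\alpha(mq)$. Up to normalization, $\alpha=2,1,\frac12,0$ give $\chi^2$, KL, squared Hellinger and reverse KL. For $\delta\in[0,\infty]$, let $\mathbb G(\delta)=\{q\in\Delta_m:D_\alpha(q,u)\le\delta\}$. The robust risk and the $\delta$-worst accuracy are

$$R_\delta(\ell)=\max_{q\in\mathbb G(\delta)}\langle q,\ell\rangle,\qquad A_\delta(a)=\min_{q\in\mathbb G(\delta)}\langle q,a\rangle .$$

We define $R_G$ and $A_G$ in the same way for other sets $G\subseteq\Delta_m$. We call $G$ *symmetric* if it is nonempty, closed, convex and permutation invariant. Every $f$-divergence ball around $u$ is symmetric.

**Mixable Sets.** Call a nonempty set $\mathcal S\subseteq[0,\infty)^m$ *mixable* if it is closed and upward closed, and $e^{-\mathcal S}$ is convex. Such a set is itself convex, by the AM–GM inequality. Put $B=\min_{\ell\in\mathcal S}\max_i\ell_i$.

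The *risk set* is the closure of $\{z\in\mathbb R^m:z\ge\ell(f)\text{ for some }f\}$. It is mixable, because $e^{-\ell_i(f)}$ is a geometric mean and hence concave in $f$. The constant scorer $u$ shows that it has $B\le\log m$.

## 3 Robustness Objective over All Radii

A *menu* is a finite set $M$ of scorers, fixed before the radius is known. Once $\delta$ is revealed, the best member is used. With $V(\delta)=\inf_fR_\delta(\ell(f))$, we measure a menu by its

$$\textbf{regret:}\qquad \sup_{\delta\in[0,\infty]}\Big[\min_{f\in M}R_\delta(\ell(f))-V(\delta)\Big].$$

A menu of size one uses no knowledge of the radius. Similarly, with $A^*(\delta)=\max_hA_\delta(a(h))$, the *accuracy regret* of a menu of classifiers is

$$\sup_\delta\Big[A^*(\delta)-\max_{h\in M}A_\delta(a(h))\Big].$$

## 4 Radius-Free Post-hoc Classifiers under Class Prior Shifts

### 4.1 Optimal Menus

For $m\ge16$, define

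$$N_\alpha(m)=\begin{cases}\log m,&\alpha>1,\\ \sqrt{\log m},&\alpha=1,\\ \log\log m,&\alpha<1.\end{cases}$$

**Theorem 1 (Price of an unknown radius).** *Fix $\alpha\in\mathbb R$ and $\epsilon_0>0$. There are constants $C=C(\alpha,\epsilon_0)$ and $c=c(\alpha)>0$ such that the following hold for every $m\ge16$.*

*(a) For every distribution and every $\epsilon\ge\epsilon_0$, some menu of at most $\lceil Ce^{-\epsilon}N_\alpha(m)\rceil$ scalings has regret at most $\epsilon$.*

*(b) There is a distribution on which, for every $\epsilon\ge0$, each menu of scorers with regret at most $\epsilon$ has at least $ce^{-\epsilon}N_\alpha(m)$ members.*

*In particular, the minimax regret of a single scorer, and of a single scaling, is $\log N_\alpha(m)+O_\alpha(1)$.*

Appendices A.1 and A.2 contain the proof. The upper bounds rest on the following standard optimality condition, which turns a mismatch between priors into a coding cost.

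**Lemma 2.** *Let $\mathcal T\subseteq\mathbb R^m$ be such that $e^{-\mathcal T}$ is convex. Suppose $\ell$ minimizes over $\mathcal T$ a differentiable function whose gradient at $\ell$ is a positive multiple of a positive $g\in\Delta_m$. Then for all $\ell'\in\mathcal T$ and $q\in\Delta_m$,*

$$\langle g,e^{\ell-\ell'}\rangle\le1\qquad\text{and}\qquad\langle q,\ell-\ell'\rangle\le \mathrm{KL}(q\|g).$$

One might hope to attain Theorem 1(a) by training at a well-chosen intermediate radius. This fails even when the choice may depend on the distribution (Appendix A.3).

**Proposition 1.** *Let $\alpha=1$. For infinitely many $m$, there is a distribution on which every minimizer of $R_\delta(\ell(f))$, for every $\delta$, has regret at least $\frac1{12}\log m-O(1)$, while some scaling has regret at most $\log3$.*

For comparison, the constant scorer always has regret at most $\log m$.

### 4.2 A Rank-Weighted Post-hoc Approach

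There is an explicit objective that involves neither a radius nor a divergence. Let $\ell_{(1)}\ge\dots\ge\ell_{(m)}$ be the sorted losses. Put $\zeta_k=(k-1)^{k-1}/k^k$, with $\zeta_1=1$, and $Z_m=\sum_{k\le m}\zeta_k$. Consider

$$\min_f\ \sum_{k=1}^m\frac{\zeta_k}{Z_m}\,\ell_{(k)}(f).\tag{1}$$

This is again a DRO problem over priors. Its uncertainty set is the convex hull of the permutations of $\zeta/Z_m$.

**Theorem 3 (One scaling for all divergences).** *Problem (1) is solved by a scaling. Every solution $f$ satisfies, for all symmetric $G$ simultaneously,*

$$R_G(\ell(f))\le\inf_{f'}R_G(\ell(f'))+\log Z_m,\qquad\text{where}\quad Z_m\le1+\frac1e\sum_{k=1}^{m-1}\frac1k .$$

The proof is in Appendix A.4. The bound is below $1.1$ nats for $m=100$. By Theorem 1(b) with $\alpha=2$, it is optimal up to an additive constant.

### 4.3 The δ-Worst Accuracy

Let $r_0=1$ and $r_{n+1}=r_ne^{-r_n}$. Thus $r_1=1/e$, $r_2\approx0.255$ and $r_3\approx0.197$.

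**Theorem 4 (Exact accuracy regret).** *Let $n\ge1$.*

*(a) For every distribution and every nested family of uncertainty sets, some menu of $n$ classifiers has accuracy regret at most $r_n$. Moreover, one classifier is within $1/e$ of optimal for all symmetric sets simultaneously. At an arbitrarily small additional cost, each of these classifiers can be taken to predict $\arg\max_y f^g_y(x)$ for some $g$, with suitably randomized ties.*

*(b) For KL balls and every $r<r_n$, there is a distribution with finitely many classes on which every menu of $n$ classifiers has accuracy regret greater than $r$.*

The proof is in Appendix A.5. The insensitivity to the training radius observed by Wei et al. (2023) is therefore a property of their data. On other distributions, every classifier falls more than 36 percentage points short at some radius.

### 4.4 Group Prior Shifts and Imperfect Models

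The log-loss upper bounds use the true posterior only to express each member of a menu as a single scaling. Everything else uses mixability alone. This holds for any $m$ groups and any convex class $\mathcal F$ of scorers, whether or not the group is observed at test time. One such class consists of all averages of scalings of an arbitrary pre-trained model $\hat\eta$, which is the form of scorer that DROPS returns.

Measure regret against the best member of $\mathcal F$, and suppose $B=\inf_{f\in\mathcal F}\max_i\ell_i(f)$ is finite. Then Theorem 1(a) holds for menus in $\mathcal F$, with $N_\alpha$ replaced by $1+B$, $\sqrt{B+\log m}$ and $\log(2+B)$ in the three cases. The bound of Theorem 3 holds for any minimizer of (1) over $\mathcal F$. If the losses are estimated on a validation set to within $\xi$, uniformly over $\mathcal F$, each regret grows by at most $2\xi$.

## 5 Related Work

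**Robustness to Prior Shifts.** Post-hoc adjustment has been used for balanced error (Menon et al., 2021), worst-class error (Wang et al., 2022) and divergence balls (Wei et al., 2023). Other robust objectives are studied by Xu et al. (2020), Zhang et al. (2021), Duchi & Namkoong (2021) and Thudi & Maddison (2024). These methods optimize for a given uncertainty set. Provost & Fawcett (2001) postpone the choice of a binary classifier until the operating conditions are known, by keeping the whole ROC convex hull.

**Simultaneous Optimization and Portfolios.** This is the closest line of work. Goel & Meyerson (2006) show that a convex set of utility vectors contains a point that approximates all monotone symmetric concave objectives within a logarithmic factor. Applied to $e^{-\mathcal S}$, this already gives the existence of a scorer with regret $\log\log m+O(1)$. Our additions in that regime are the fixed objective (1), its explicit constant, and the lower bound.

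Our menus are the portfolios of Gupta et al. (2023), with additive error. The upper bound for $\alpha>1$ is the usual argument of discretizing the optimal value. Kim et al. (2025) obtain portfolios of size $O_\epsilon(\log\kappa)$ for all $p$-means with $p\le1$, when utilities lie in $[1/\kappa,1]^m$. The dual objectives of KL balls are, up to a logarithm and a sign, the $p$-means of $e^{-\ell}$ with $p\le0$. For that range and convex utility sets, our proof gives size $O_\epsilon(\sqrt{\log(m\kappa)})$.

**Universal Coding and Robust Pricing.** Several of our tools are classical. The weights $\zeta/Z_m$ form the minimax code for a source with ordered probabilities (Ryabko, 1979; see also Rissanen, 1978). The first inequality of Lemma 2 is proportional fairness (Kelly et al., 1998), and mixability is due to Vovk (1998). The tilted solution in Appendix A.3 is that of Campbell (1965). The chord estimate in Appendix A.1 is standard in convex approximation (Rote, 1992). The density $dc/c$ behind the constant $1/e$ appears in minimax-regret pricing (Bergemann & Schlag, 2008).

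## 6 Conclusions

We have determined how many post-hoc classifiers are needed to cover all radii of prior shift. Under log loss the number is of order $\log m$, $\sqrt{\log m}$ or $\log\log m$, according to whether the divergence lies above, at or below KL in the Cressie–Read family. A single scaling pays the logarithm of this number. For accuracy under KL balls, the trade-off is given exactly by $r_{n+1}=r_ne^{-r_n}$. These are worst-case results, and we have not optimized the constants in Theorem 1. How objective (1) behaves on benchmarks remains to be tested.

## Appendix A: Proofs

### A.1 Proof of Theorem 1(a)

Write $\operatorname{mix}_\theta(\ell,\ell')=-\log\big((1-\theta)e^{-\ell}+\theta e^{-\ell'}\big)$. We begin with Lemma 2.

*Proof of Lemma 2.* The curve $\operatorname{mix}_\theta(\ell,\ell')$ stays in $\mathcal T$ and has derivative $1-e^{\ell-\ell'}$ at $\theta=0$. Optimality of $\ell$ gives the first inequality. The second follows from Gibbs' inequality $\langle q,z\rangle\le\mathrm{KL}(q\|g)+\log\langle g,e^z\rangle$. ∎

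**Lemma 5.** *Let $\mathcal S\subseteq[0,\infty)^m$ be closed and convex, let $z\in\mathcal S$, and let $\xi>0$. For some positive $g\in\Delta_m$, a minimizer $\ell$ of $\langle g,\cdot\rangle$ over $\mathcal S$ satisfies $\ell\le z+\xi$. If $\mathcal S$ is the risk set, the only minimizer for a positive $g$ is $\ell(f^g)$.*

*Proof.* Let $\ell$ minimize $\sum_im^{(\ell_i-z_i)/\xi}$ over $\mathcal S$. The minimum is at most $m$, so $\ell\le z+\xi$. Take $g$ proportional to the gradient at $\ell$.

For the risk set, $\ell=\ell(f^g)$ is a minimizer. If $\ell'$ is another, Lemma 2 gives
$$1\ge\langle g,e^{\ell-\ell'}\rangle\ge e^{\langle g,\ell-\ell'\rangle}=1.$$
Equality in Jensen's inequality forces $\ell'=\ell$. ∎

**Lemma 6.** *Let $\mathcal S$ be mixable and $\epsilon>0$. There is a set $M\subseteq\mathcal S$ with*

$$\min_{\ell\in M}R_\delta(\ell)\le R_\delta(\ell')+\epsilon\quad\text{for all }\delta\in[0,\infty],\ \ell'\in\mathcal S,\tag{2}$$

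*whose size is at most*

1. *$1+B/\epsilon$, for any $\alpha$;*
2. *$\big\lceil\sqrt{(B+\log m)/(2\epsilon)}\,\big\rceil\,(\lceil2/\epsilon\rceil+1)$, for $\alpha=1$;*
3. *$C(\alpha,\epsilon)\log(2+B)$, for $\alpha<1$.*

*Proof of part 1.* Here $V(\delta)=\min_{\mathcal S}R_\delta\in[0,B]$. Fix $k\in\{1,\dots,\lfloor B/\epsilon\rfloor+1\}$. As $\delta$ ranges over the radii with $V(\delta)\le k\epsilon$, the sets $\{\ell\in\mathcal S:R_\delta(\ell)\le k\epsilon\}$ are nonempty, compact and nested. Put a common point in $M$. The radius $\delta$ is then served by the point with $k=\lfloor V(\delta)/\epsilon\rfloor+1$. ∎

*Proof of part 2.* For $s\in[0,1]$, put

$$\Gamma_s(\ell)=\max_{q\in\Delta_m}\big[s\langle q,\ell\rangle-(1-s)\mathrm{KL}(q\|u)\big].$$

For $s<1$ this equals $(1-s)\log\mathbb E_ue^{t\ell}$, where $t=s/(1-s)$. Let $F_s=\Gamma_s/s$, extended continuously by $F_0(\ell)=\mathbb E_u\ell$. We may assume $\delta\le\log m$, since that ball is already the whole simplex. Lagrange duality gives

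$$R_\delta(\ell)=\inf_{0<s<1}\Big[F_s(\ell)+\delta\,\frac{1-s}s\Big].\tag{3}$$

It therefore suffices that $M$ contain an $\epsilon$-minimizer of each $F_s$.

**Step 1: choosing a grid.** Let $\Gamma^*(s)=\min_{\mathcal S}\Gamma_s$ and $W(q)=\inf_{\mathcal S}\langle q,\cdot\rangle\in[0,B]$. By the minimax theorem,

$$\Gamma^*(s)=\max_q\big[sW(q)-(1-s)\mathrm{KL}(q\|u)\big].$$

So $\Gamma^*$ is convex, with slopes in $[0,L]$, where $L=B+\log m$. Complete the graph of its derivative to a monotone curve $(s,y)$ from $(0,0)$ to $(1,L)$. Cut this curve into $N=\lceil\sqrt{L/(2\epsilon)}\rceil$ arcs, on each of which $s+y/L$ increases by $2/N$. Each arc has $\Delta s\,\Delta y\le L/N^2$. On the corresponding interval of $s$, the chord of $\Gamma^*$ exceeds $\Gamma^*$ by at most $\Delta s\,\Delta y/4\le\epsilon/2$.

**Step 2: interpolating.** Let $[s_0,s_1]$ be one of these intervals, and let $s=(1-\theta)s_0+\theta s_1\in(0,1)$ with $\theta\in[0,1]$. Let $\ell^0,\ell^1,\ell^*$ minimize $F_{s_0},F_{s_1},F_s$ over $\mathcal S$. Define

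$$\Psi(z,\sigma)=\max_q\big[\langle q,z-(1-\sigma)\ell^*\rangle-(1-\sigma)\mathrm{KL}(q\|u)\big].$$

This is a maximum of affine functions, so it is jointly convex in $(z,\sigma)$.

We claim that $\Psi(\ell^k,s_k)\le\Gamma^*(s_k)$ for $k=0,1$. If $s_k=1$, both sides equal $\max_i\ell^k_i$. Otherwise, let $t_k=s_k/(1-s_k)$ and apply Lemma 2 with $g\propto e^{t_k\ell^k}$:

$$\Psi(\ell^k,s_k)=(1-s_k)\log\mathbb E_u\big[e^{t_k\ell^k}e^{\ell^k-\ell^*}\big]\le(1-s_k)\log\mathbb E_ue^{t_k\ell^k}=\Gamma^*(s_k).$$

By convexity and Step 1, the vector $\bar\ell=(1-\theta)\ell^0+\theta\ell^1$ satisfies $\Psi(\bar\ell,s)\le\Gamma^*(s)+\epsilon/2$.

For each $q$, the bracket defining $\Gamma_s(\bar\ell)$ equals $s$ times the bracket defining $\Psi(\bar\ell,s)$ plus $1-s$ times the bracket defining $\Gamma_s(\ell^*)$. Hence

$$\Gamma_s(\bar\ell)\le s\Psi(\bar\ell,s)+(1-s)\Gamma^*(s)\le\Gamma^*(s)+s\epsilon/2 .$$

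Dividing by $s$ gives $F_s(\bar\ell)\le F_s(\ell^*)+\epsilon/2$.

**Step 3: rounding.** Let $J=\lceil2/\epsilon\rceil+1$ and $\theta'=\lceil(J-1)\theta\rceil/J$. Then $\theta'\ge(1-1/J)\theta$ and $1-\theta'\ge(1-1/J)(1-\theta)$. By AM–GM,

$$\operatorname{mix}_{\theta'}(\ell^0,\ell^1)\le\bar\ell+\log\frac J{J-1}\le\bar\ell+\frac\epsilon2 .$$

Each interval contributes at most $J$ such vectors, and together they form $M$. ∎

*Proof of part 3.* Let $p=1/(1-\alpha)$, and let $U$ be a primitive of $z^{-p}$ on $(0,\infty)$, with $U(0)=U(0+)\ge-\infty$. By continuity, it suffices to prove (2) for $0<\delta<\infty$. For such $\delta$, Lagrange duality (Ben-Tal et al., 2013) gives

$$R_\delta(\ell)=\inf_{\lambda>0,\ \nu\in\mathbb R}\Big[\nu+\lambda\delta+\lambda\,\mathbb E_u\phi_\alpha^*\Big(\frac{\ell-\nu}\lambda\Big)\Big].$$

The conjugate $\phi^*_\alpha$ has derivative $(1-y/p)^{-p}$ for $y<p$ and is infinite for $y>p$. Substitute $\tau=\nu+\lambda p$. The bracket becomes $\tau-(\lambda p)^p\,\mathbb E_uU(\tau-\ell)$ plus a term that does not involve $\tau$ or $\ell$. Minimizing over $\lambda$ yields

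$$R_\delta(\ell)=\inf_{\tau\ge\max_i\ell_i}\big[\tau+\chi_\delta\big(\mathbb E_uU(\tau-\ell)\big)\big]\tag{4}$$

for a nonincreasing function $\chi_\delta$.

Put $\xi=\epsilon/2$, $\theta=1-e^{-\xi}$ and $b=B+\log(1/\theta)$. The set $\mathcal T=\{\ell\in\mathcal S:\max_i\ell_i\le b\}$ is compact, and $e^{-\mathcal T}$ is convex. For every $\ell'\in\mathcal S$, the vector $\operatorname{mix}_\theta(\ell',B\mathbf 1)$ lies in $\mathcal T$ and is at most $\ell'+\xi$. So it suffices to compete with $\mathcal T$ to within $\xi$.

For $\sigma>B$, let $\ell^\sigma$ maximize $\mathbb E_uU(\sigma-\ell)$ over the vectors $\ell\in\mathcal T$ with $\max_i\ell_i\le\sigma$. Let $\gamma=e^{\xi/p}$. The menu consists of the $\ell^\sigma$ with $\sigma$ in one of two grids:

- $\sigma=B+k\xi$, for $1\le k\le\lceil(b+1-B)/\xi\rceil$;
- $\sigma=b+\gamma^k$, for $0\le k\le k_1$, where $k_1\ge0$ is the least integer with $\gamma^{k_1}\ge b/(\gamma-1)$.

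There are $O_{\alpha,\epsilon}(\log(2+B))$ grid points. Fix $\ell'\in\mathcal T$ and $\tau\ge\max_i\ell'_i\ge B$. By (4), we need a member $\ell$ and a number $\tau^+\in[\max_i\ell_i,\tau+\xi]$ such that

$$\mathbb E_uU(\tau^+-\ell)\ge\mathbb E_uU(\tau-\ell').$$

If $\tau\le b+1$, take $\tau^+\in[\tau,\tau+\xi]$ in the first grid and $\ell=\ell^{\tau^+}$.

If $\tau>b+1$, take $\tau^+=\tau+\xi$. Let $\sigma$ be the largest point of the second grid with $\sigma\le\tau^+$, and take $\ell=\ell^\sigma$. The ratios $(\tau^+-\ell_i)/(\sigma-\ell_i)$ are within a factor $\gamma$ of one another. Indeed, they lie in $[1,\gamma]$ unless $\sigma$ is the last grid point. In that case they lie in $[\tau^+/\sigma,\tau^+/(\sigma-b)]$, and $\sigma/(\sigma-b)\le\gamma$.

The priors $g\propto(\sigma-\ell)^{-p}$ and $q\propto(\tau^+-\ell)^{-p}$ therefore satisfy $q\le\gamma^pg=e^\xi g$. Lemma 2 gives $\langle q,\ell-\ell'\rangle\le\xi$. By concavity of $U$,

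$$\mathbb E_uU(\tau-\ell')-\mathbb E_uU(\tau^+-\ell)\le\mathbb E_u\big[(\tau^+-\ell)^{-p}(\ell-\ell'-\xi)\big]\le0.\qquad∎$$

*Proof of Theorem 1(a).* Apply Lemma 6 to the risk set with tolerance $\epsilon_0/2$. Since $B\le\log m$, this gives $O_{\alpha,\epsilon_0}(N_\alpha(m))$ vectors. Split them into as few groups as possible of size at most $k=\lfloor e^{\epsilon-\epsilon_0}\rfloor\ge e^{\epsilon-\epsilon_0}/2$.

Replace each group by the negative logarithm of the average of $e^{-\ell}$ over the group. This vector lies in $\mathcal S$ and exceeds each member of the group by at most $\log k\le\epsilon-\epsilon_0$. Finally, Lemma 5 replaces it by a scaling at a further cost of $\epsilon_0/2$. ∎

### A.2 Proof of Theorem 1(b)

**The construction.** Split the classes into levels $l=0,\dots,K-1$. Level $l$ has $m\rho_l$ classes, divided into blocks of size $k_l$. An instance is a tuple $X=(X_0,\dots,X_{K-1})$ that names one block in each level. Given a class of level $l$, the coordinate $X_l$ is the block of that class, and the other coordinates are independent and uniform. Put $v_l=\log k_l$.

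We identify a loss vector that is constant on levels with a vector in $\mathbb R^K$, and a prior that is uniform within levels with its vector of level masses.

For a scorer $f$, let $w_l$ be the expected mass that $f(X)$ gives to level $l$ when $X$ is uniform. Then $w\in\Delta_K$. A uniformly chosen class of any one level produces a uniform $X$, so Jensen's inequality gives

$$\text{mean loss of }f\text{ on level }l\ \ge\ v_l-\log w_l.\tag{5}$$

Conversely, spreading mass $w_l$ evenly over the block $X_l$ gives every class of level $l$ exactly this loss. For positive $w$, this scorer is a scaling.

Put $d^j_l=|l-j|\log2+\log3$. The numbers $e^{-d^j_l}$ sum to at most one over $l$, and also over $j$.

**Lemma 7.** *Suppose that for each $j\in\{0,\dots,K-1\}$ there are a radius $\delta_j$ and a prior $q^j$, uniform within levels, that maximizes $\langle q,v+d^j\rangle$ over $\mathbb G(\delta_j)$ and satisfies $\langle q^j,d^j\rangle\le c_0$. Then every menu with regret at most $\epsilon$ has at least $Ke^{-\epsilon-2c_0}$ members.*

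*Proof.* Some scorer has losses at most $v+d^j$, so $V(\delta_j)\le\langle q^j,v\rangle+c_0$. Suppose $f$ is $\epsilon$-optimal at $\delta_j$. Then (5) gives $\langle q^j,-\log w\rangle\le\epsilon+c_0$. By Jensen's inequality,

$$\sum_lw_le^{-d^j_l}\ge\sum_lq^j_l\,w_le^{-d^j_l}\ge e^{-\epsilon-2c_0}.$$

The left side sums to at most one over $j$. Hence $f$ is $\epsilon$-optimal at $\delta_j$ for at most $e^{\epsilon+2c_0}$ indices $j$. ∎

*Proof of Theorem 1(b).* Let $z^j_l=\log_2k_l+|l-j|$, which is an increasing affine function of $v_l+d^j_l$. For $\alpha\ne1$, let $p=1/|\alpha-1|$. Choose target proportions $\bar\rho\in\Delta_K$, block sizes and priors as follows.

| | $\bar\rho_l\propto$ | $\log_2k_l$ | $q^j_l/\rho_l\propto$ | Requirement |
|---|---|---|---|---|
| $\alpha>1$ | $2^{-l}$ | $2l$ | $(z^j_l-2j+1)_+^p$ | $m\ge2^{3K}$ |
| $\alpha=1$ | $2^{-l^2}$ | $Kl$ | $2^{(2j/K)z^j_l}$ | $m\ge2^{2K^2}$ |
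| $\alpha<1$ | $2^{pl/2}$ | $2^K-2^{l+1}$ | $(2^K+2^{j+1}-z^j_l)^{-p}$ | $m\ge K2^{pK/2+2^K}$ |

Take the largest $K$ that meets the requirement. It is of order $N_\alpha(m)$ for large $m$. Bounded $m$ is handled by decreasing $c$.

The requirement ensures $m\bar\rho_l\ge k_l$ for all $l$. Round each $m\bar\rho_l$ down to a multiple of $k_l$, and give the leftover classes to the level with $k_l=1$. That level has $\bar\rho_l$ bounded below in terms of $\alpha$. Thus every $\rho_l/\bar\rho_l$ lies between $1/2$ and a constant depending only on $\alpha$.

Let $\delta_j=D_\alpha(q^j,u)$. By convexity, every $q\in\mathbb G(\delta_j)$ satisfies

$$\langle\phi_\alpha'(q^j/\rho),\,q-q^j\rangle\le D_\alpha(q,u)-D_\alpha(q^j,u)\le0.$$

For $\alpha\le1$, the vector $\phi'_\alpha(q^j/\rho)$ is an increasing affine function of $z^j$, so $q^j$ is the required maximizer. The one exception is $\alpha=1$, $j=0$, where $\delta_j=0$ and there is nothing to prove. For $\alpha>1$, the same argument shows that $q^j$ maximizes the mean of $(z^j-2j+1)_+$. Since $q^j$ is supported where $z^j-2j+1>0$, it also maximizes the mean of $z^j$.

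It remains to bound $\langle q^j,d^j\rangle$. Write $n=|l-j|$. Up to a factor depending only on $\alpha$, the ratio $q^j_l/q^j_j$ is at most

$$2^{-n}(1+3n)^p,\qquad 2^{-n^2+2n},\qquad 2^{-pn/2}$$

in the three cases. In the first case, $q^j_l=0$ for $l<j$. In the third, we used

$$2^K+2^{j+1}-z^j_l=2^{j+1}+2^{l+1}-n\in\big[2^{\max(j,l)},\,4\cdot2^{\max(j,l)}\big].$$

So the mean of $|l-j|$ under $q^j$ is bounded in terms of $\alpha$, and Lemma 7 applies. ∎

### A.3 Proof of Proposition 1

For an integer $k\ge2$, use the construction of Appendix A.2 with three levels of sizes $k^6,k^5,k^3$ and block sizes $1,k^2,k^3$.

Averaging losses within levels does not increase $R_\delta$, which is convex and permutation invariant. So (5) gives $R_\delta(\ell(f))\ge R_\delta(v-\log w)\ge R_\delta(v)$. The scaling with $w=(\frac13,\frac13,\frac13)$ therefore has regret at most $\log3$.

Now let $f$ be optimal for some $\delta\le\log m$. Its vector $w$ minimizes $R_\delta(v-\log w)$. The infimum in (3) is attained once the endpoints are included, at $s=0$ if $\delta=0$. Hence $w$ minimizes $F_s(v-\log w)$ for some $s\in[0,1]$.

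For $0<s<1$, this amounts to minimizing the strictly convex function $\sum_l\rho_le^{tv_l}w_l^{-t}$, where $t=s/(1-s)$. The unique solution is

$$w\propto\rho^{1-s}e^{sv}\propto(1,\ k^{3s-1},\ k^{6s-3}).$$

The same formula gives the unique solutions at $s=0$ and $s=1$.

If $s\le\frac12$, then $w_2\le k^{-1/2}$, and the excess risk at $\delta=\infty$ is at least $\frac12\log k-\log3$. If $s\ge\frac12$, then $w_0\le k^{-1/2}$, and the excess risk at $\delta=0$ is at least $\frac{\rho_0}2\log k-\log3$. Finally, $\rho_0\ge1-2/k$ and $\log m=6\log k+O(1)$. ∎

### A.4 Proof of Theorem 3

Let $\gamma=\zeta/Z_m$, and let $\Pi$ be the convex hull of its permutations. Since $\zeta_k=\frac1k(1-\frac1k)^{k-1}$ is strictly decreasing, the objective in (1) is $R_\Pi$.

Let $\ell$ minimize $R_\Pi$ over the risk set $\mathcal S$. By the minimax theorem, there is $g\in\Pi$ such that $\ell$ minimizes $\langle g,\cdot\rangle$ over $\mathcal S$ and $g$ maximizes $\langle\cdot,\ell\rangle$ over $\Pi$. Since $g$ is positive, Lemma 5 gives $\ell=\ell(f^g)$. By the rearrangement inequality, $g=\mathbb E[\sigma\gamma]$ for a random permutation $\sigma$ that always assigns ranks to classes in decreasing order of $\ell$.

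Let $G$ be symmetric, and let $q^\downarrow$ be the decreasing rearrangement of a maximizer of $\langle\cdot,\ell\rangle$ over $G$. Each $\sigma q^\downarrow$ is again a maximizer, and hence so is $q=\mathbb E[\sigma q^\downarrow]$. Joint convexity gives $\mathrm{KL}(q\|g)\le\mathrm{KL}(q^\downarrow\|\gamma)$.

The vector $q^\downarrow$ is a mixture of the uniform distributions $u_k$ on $\{1,\dots,k\}$. The product $\zeta_1\cdots\zeta_k$ telescopes to $k^{-k}$, so $\mathrm{KL}(u_k\|\gamma)=\log Z_m$ for every $k$. Thus $\mathrm{KL}(q\|g)\le\log Z_m$. By Lemma 2, every $\ell'\in\mathcal S$ satisfies

$$R_G(\ell)=\langle q,\ell\rangle\le\langle q,\ell'\rangle+\log Z_m\le R_G(\ell')+\log Z_m.$$

The bound on $Z_m$ follows from $\zeta_k=\frac1{k-1}(1-\frac1k)^k\le\frac1{e(k-1)}$ for $k\ge2$. ∎

### A.5 Proof of Theorem 4

*Proof of (a).* The accuracy vectors of randomized classifiers form a convex set, which is compact by weak-* compactness. As in part 1 of Lemma 6, for each $c\in[0,1]$ there is a classifier $h_c$ with $A_\delta(a(h_c))\ge c$ for all $\delta$ such that $A^*(\delta)\ge c$.

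Let $b_j=r_n/r_j$, so that $b_0=r_n$, $b_n=1$ and $\log(b_{j+1}/b_j)=r_j$. For $0\le j<n$, the $j$-th classifier draws $c$ and applies $h_c$. The law of $c$ has an atom of mass $1-r_j$ at $b_j$ and density $1/c$ on $(b_j,b_{j+1}]$.

The function $A_\delta$ is concave and nonnegative. So if $A^*(\delta)\in[b_j,b_{j+1}]$, this classifier achieves at least

$$\mathbb E\big[c\,\mathbf 1\{c\le A^*(\delta)\}\big]=(1-r_j)b_j+A^*(\delta)-b_j=A^*(\delta)-r_n .$$

If $A^*(\delta)<r_n$, any classifier suffices. To avoid choosing $h_c$ measurably, round $c$ down to a finite grid and let the mesh tend to zero, using compactness.

For the statement on symmetric sets, take $n=1$ and the nested sets $G_k=\{q:\max_iq_i\le1/k\}$. Then $A_{G_k}(a)$ is the mean of the $k$ smallest accuracies. Write the decreasing rearrangement of $q$ as a mixture $\sum_k\lambda_k(q)u_k$. Every symmetric $G$ satisfies
$$A_G=\min_{q\in G}\sum_k\lambda_k(q)A_{G_k},$$
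so the bound $1/e$ carries over.

For the last statement, apply Lemma 5 to the set of error vectors. A classifier that minimizes the $g$-weighted error almost surely predicts in $\arg\max_yf^g_y(x)$. ∎

*Proof of (b).* We may assume $r>0$. Fix $r'\in(r,r_n)$ and a small $\theta\in(0,r')$. Let $c_l=(1-\theta)^l$, and let $K$ be the largest index with $c_K\ge r'$. Put $\sigma_l=1/c_l$ for $l\ge0$, and $\sigma_{-1}=0$. For $0\le l\le K$, let $I_l$ be the image of $[\sigma_{l-1},\sigma_l)$ in the circle $\mathbb R/\mathbb Z$. Its length is $\beta_l=\sigma_l-\sigma_{l-1}$. We have $\beta_0=1$, and $\beta_l=\theta\sigma_l<1$ for $l\ge1$.

**Step 1: the distribution.** For a large integer $T$, level $l$ has $2^{T^{2K}-T^{2l}}$ classes. An instance is $(\omega,X_0,\dots,X_K)$, where $X_l$ names a class of level $l$. Given a class $i$ of level $l$, we set $X_l=i$, draw $\omega$ uniformly from $I_l$, and draw the other coordinates independently and uniformly.

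For a classifier, let $\bar a_l$ be its mean accuracy on level $l$. Let $H_l(\omega)$ be the probability that it predicts a class of level $l$ when $X_0,\dots,X_K$ are uniform. Then $\beta_l\bar a_l\le\int H_l$, so

$$\sum_l\beta_l\bar a_l\le1.\tag{6}$$

On the other hand, for each $j$ some classifier has accuracy $c_j$ on every class of levels $0,\dots,j$. It predicts $X_l$ with probability $c_j$ for each $1\le l\le j$ with $\omega\in I_l$, and predicts $X_0$ otherwise. This is possible because at most $\lceil\sigma_j-1\rceil\le1/c_j$ of these arcs contain $\omega$. The accuracy on level $0$ is $1-c_j(\sigma_j-1)=c_j$.

**Step 2: the radii.** Let $\delta_j=T^{2j}\log2$. Level $l$ has $u$-mass at least $2^{-T^{2l}}$. So $\mathbb G(\delta_j)$ contains the uniform prior on each level $l\le j$.

For $j<K$, the union $E$ of the levels above $j$ has $u(E)\le2^{2-T^{2j+2}}$. By the data-processing inequality, every $q\in\mathbb G(\delta_j)$ satisfies

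$$q(E)\le\frac{\delta_j+\log2}{\log(1/u(E))}\le\frac{T^{2j}+1}{T^{2j+2}-2}.$$

Choose $T$ so that this is at most $r'-r$ for all $j$. Then $A^*(\delta_j)\ge c_j-(r'-r)$ for $0\le j\le K$.

Say that a classifier *serves* $j$ if $\bar a_l\ge c_j-r'$ for all $l\le j$. In a menu with accuracy regret at most $r$, each of $0,\dots,K$ must be served by some member.

**Step 3: one classifier.** Suppose a classifier serves exactly the indices $j_1<\dots<j_k$. Let $d$ be the number of indices in $\{j_1,\dots,K\}$ that it does not serve. Put $j_0=-1$ and $\psi(x)=1-(1-\theta)^x$. By (6),

$$1\ge\sum_{i=1}^k(\sigma_{j_i}-\sigma_{j_{i-1}})(c_{j_i}-r')=1+\sum_{i=2}^k\psi(j_i-j_{i-1})-r'\sigma_{j_k}.$$

Since $r'\sigma_{j_k}\le(1-\theta)^{K-j_k}$, it follows that

$$\sum_{i=2}^k\psi(j_i-j_{i-1})+\psi(K-j_k)\le1.$$

The function $\psi$ is subadditive, and $\psi(x+1)=\theta+(1-\theta)\psi(x)$. Therefore $(k-1)\theta+(1-\theta)\psi(d)\le1$, which gives

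$$k\theta\le2\theta+e^{-\theta d}.\tag{7}$$

**Step 4: $n$ classifiers.** Let $y_n=\log(1/r_n)$, so that $y_0=0$ and $y_{n+1}=y_n+e^{-y_n}$. We claim that any $n$ classifiers together serve at most $y_n/\theta+2n$ indices. This is clear for $n=0$.

Given $n+1$ classifiers that serve at least one index, pick one that serves the smallest served index. Define $k$ and $d$ for it as in Step 3. Let $y/\theta$ be the number of indices served only by the others. Then $y\le\theta d$, and $y\le y_n+2n\theta$ by induction. The map $y\mapsto y+e^{-y}$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. So (7) gives

$$k\theta+y\le2\theta+e^{-y}+y\le y_{n+1}+2(n+1)\theta,$$

which proves the claim.

A menu of $n$ classifiers with accuracy regret at most $r$ would thus force $\theta(K+1)\le y_n+2n\theta$. As $\theta\to0$, the left side tends to $\log(1/r')>y_n$. For small enough $\theta$, no such menu exists. ∎
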